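\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\e}{\epsilon}
\newcommand{\bt}{\bar\theta}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Convergence Rates for Learning Dynamical Systems\\
with the Spectral Exterior Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral exterior calculus (SEC) reconstructs a vector field on an unknown closed manifold by regression in a frame built from approximate Laplace--Beltrami eigenfunctions. Das, Giannakis, Gu, and Slawinska proved that this reconstruction converges in $L^2$ along six iterated limits, assuming spectral convergence of the underlying kernel method. We prove a finite-sample error bound for the same reconstruction in Sobolev and uniform norms. For diffusion maps, it gives convergence in a single limit with no spectral assumption. The error for smooth fields is almost quadratic in the bandwidth, and the exponent $2$ is sharp. We then construct a Markov kernel for which the unchanged SEC formula has no such ceiling. For $C^s$ fields on an $m$-dimensional manifold, its $L^2$ error is $O(h^{s-\gamma})$ on any sample of fill distance $h$, with $\gamma>0$ arbitrarily small. From $N$ noisy random observations it attains the minimax rate $N^{-s/(2s+m)}$ for all $s$ and $m$. For sufficiently smooth fields, the learned orbits converge uniformly in the initial condition.
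\end{abstract}

\section{Introduction}

Let
\[
\dot x(t)=V(x(t))
\]
be a dynamical system on an $m$-dimensional submanifold $\M$ of $\R^d$. We consider the problem of recovering $V$ and its orbits from $N$ sampled states and velocities, when $\M$ is itself unknown.

One family of non-parametric methods treats the components of $V$ as unrelated scalar functions. Error bounds are then available from the scalar theory of kernel interpolation \cite{FW}, regression on graph Laplacian eigenvectors \cite{GBT,RR}, or ridge regression with the diffusion maps kernel \cite{HHS}; see \cite{Hen} for recovery from noisy trajectories. A second family builds tangency into the hypothesis space. This can be done with estimated tangent planes \cite{HHHL} or, on a known manifold, with parallel transport, for which second-order bounds are proved in \cite{CJH}.

The spectral exterior calculus (SEC) of Berry and Giannakis \cite{BG} achieves this using only spectral data of the Laplacian; see \cite{JL} for later developments. Das, Giannakis, Gu, and Slawinska \cite{DGGS} used it to define a reconstruction $\hat V$ of $V$. It depends on a kernel bandwidth $\e$, four spectral resolutions $L,L_1,L_2,L_D$, and a truncation level $\eta$ for a Gram matrix. Their main result \cite[Theorem~5.1]{DGGS} states that
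\begin{equation}\label{eq:old}
\lim_{L\to\infty}\lim_{L_1\to\infty}\lim_{L_2\to\infty}\lim_{\eta\to0^+}\lim_{L_D\to\infty}\lim_{N\to\infty}\|\hat V-V\|_{L^2}=0,
\end{equation}
provided that the eigenvalues, eigenfunctions, and rescaled heat trace of the kernel method converge along some sequence $\e_N$. This gives neither a rate nor a way to choose the parameters at finite $N$. As noted in \cite{DGGS}, convergence of orbits does not follow from the bounds there, and the spectral theory cited for diffusion maps does not cover the curved torus used in the experiments. We know of no earlier convergence rate for $\hat V$.

\subsection{Our approach}

Our main result, Theorem~\ref{thm:main}, bounds $\hat V-V$ at finite values of all parameters. We verify its hypothesis for two kernels, with the following consequences.
\begin{itemize}
\item With diffusion maps \cite{CL}, which is the algorithm implemented in \cite{DGGS}, one explicit limit replaces \eqref{eq:old}. This holds for every continuous $V$ and every equidistributed sequence of states, with $\eta$ fixed.
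\item For smooth $V$, the error of that algorithm is $O(\e^{2-\gamma})$ in $C^0$ and $O(\e^{1-\gamma})$ in $C^1$, for any $\gamma>0$. Random samples allow $\e=(\log N/N)^{1/(m+2)}$. The exponent $2$ cannot be improved.
\item With a new kernel, which we call the \emph{calibrated kernel}, the same formula is minimax optimal under noise for every smoothness and dimension, including for derivatives of $V$. Without noise it attains the optimal exponent up to an arbitrarily small loss.
\item For both kernels and sufficiently smooth $V$, the orbits of $\hat V$ in $\R^d$ converge to those of $V$, uniformly in the initial condition.
\end{itemize}

The difficulty is that the SEC multiplies a growing number of eigenvectors, applies a graph Laplacian to the products, and inverts an ill-conditioned Gram matrix. Convergence of finitely many eigenpairs, as studied in \cite{WR,CW1,GLV}, does not control these operations. We first show that a fixed truncation level causes no error floor for the SEC frame. In contrast, the bound for general frames \cite{AH} has a term of order $\sqrt\eta$. We then prove a resolvent estimate that holds up to frequency $1/\e$, and derive the required properties of the eigenvectors from it.

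Several tools come from earlier work. Direct comparison of the graph operator with the heat semigroup is used by Cheng and Wu \cite{CW1,CW2}, and consistency in weak norms by Garc\'ia Trillos, Li, and Venkatraman \cite{GLV}. Our duality argument is of Aubin--Nitsche type \cite{Cia}. That regression on eigenvectors can be more accurate than the eigenvectors themselves was observed in \cite{GBT}. The calibrated kernel combines Richardson extrapolation with positive quadrature and local polynomial reproduction \cite{Mha,Wen}.

\subsection{Plan of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:frame} treats regression in a perturbed SEC frame, and Section~\ref{sec:data} describes the data-driven scheme. The main theorem is stated and proved in Section~\ref{sec:conv}. Section~\ref{sec:ex} derives the rates and shows their sharpness, and Section~\ref{sec:disc} discusses limitations. The two kernels are analyzed in Appendix~\ref{app:alg}, and the orbit estimate is proved in Appendix~\ref{app:orbit}.

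\section{Preliminaries and notation}\label{sec:prelim}

We identify the state space with its image in data space and write $F\colon\M\to\R^d$ for the inclusion. As in \cite{DGGS}, the dimension $m$ is known.

\begin{assumption}\label{A1}
$\M$ is a closed, connected, $C^\infty$ submanifold of $\R^d$ of dimension $m\ge1$, and $V\colon\M\to\R^d$ is a continuous tangent vector field.
\end{assumption}

Let $\nu$ be the volume measure and $\Delta\ge0$ the Laplace--Beltrami operator, with orthonormal eigenfunctions $\phi_j$ and eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. Weyl's law gives $\lambda_j\asymp j^{2/m}$. The data are points $x_1,\dots,x_N\in\M$ and velocities $v(x_n)=V(x_n)$. Their empirical measure is $\mu_N$, and their fill distance is $h=\sup_x\min_n\dist(x,x_n)$. Repeated points are merged by adding their weights.

Function spaces refer to $(\M,\nu)$ unless another measure is indicated, and operators act componentwise. For noninteger $s$, $C^s$ is the H\"older space. Constants $c,C>0$ may change from line to line. They never depend on $\e$, on the sample, or on the spectral resolutions, and $\e$ is always assumed small.

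Fix an integer $k\ge m+2$. We use the norms
\[
|f|_{j,p}=\sum_{a=0}^k\e^a\|f\|_{W^{j+a,p}}.
\]
For conjugate exponents $p,p'$, the Leibniz rule gives
\begin{equation}\label{eq:prod}
|fg|_{0,1}\le C|f|_{0,p}|g|_{0,p'},\qquad
|fg|_{1,1}\le C\big(|f|_{1,p}|g|_{0,p'}+|f|_{0,p}|g|_{1,p'}\big).
\end{equation}
Put $\tau=\e^2/4$, $H=e^{-\tau\Delta}$, $\cL_0=(I-H)/\tau$, and
\[
K_\e(x,y)=(\pi\e^2)^{-m/2}e^{-|x-y|^2/\e^2},\qquad
w(x,y)=\e^{-m}(1+|x-y|/\e)^{-3m-5}.
\]
An integral operator on $L^2(\nu)$ and its kernel are denoted by the same letter.

We recall four standard facts.

First, near the diagonal the heat kernel has the expansion $H(x,y)\sim(\pi\e^2)^{-m/2}e^{-\dist(x,y)^2/\e^2}\sum_j\tau^ju_j(x,y)$, with $u_j$ smooth and $u_0=1+O(\dist^2)$. The expansion may be differentiated, and away from the diagonal all derivatives of $H$ decay faster than any power of $\e$ \cite[Chapter~2]{BGV}. Since $\dist(x,y)^2-|x-y|^2$ vanishes to fourth order on the diagonal,
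\begin{equation}\label{eq:heat}
\e^{i+j}|\nabla_x^i\nabla_y^jH|\le Cw,\qquad
\e^{i+j}|\nabla_x^i\nabla_y^j(K_\e-H)|\le C\e^2w.
\end{equation}

Second, for $0<t\le1$ the operators $e^{-t\Delta}$ are uniformly bounded on $C^s$ and on $W^{j,p}$, $1\le p\le\infty$, and have norm $O(t^{-1/2})$ from $W^{j,p}$ to $W^{j+1,p}$. Integrating in $t$ gives
\begin{equation}\label{eq:semi}
|(I-H)f|_{j,p}\le C\e|f|_{j+1,p},\qquad \|\cL_0f\|_{C^j}\le C\|f\|_{C^{j+2}}.
\end{equation}

Third, if $\|f\|_{C^s}\le1$ and $\Lambda\ge1$, mollification in charts with a kernel having vanishing moments gives a smooth $f_\Lambda$ with
\begin{equation}\label{eq:moll}
\|f-f_\Lambda\|_{C^r}\le C\Lambda^{r-s}\quad(0\le r\le s),\qquad
\|f_\Lambda\|_{C^r}\le C\Lambda^{(r-s)_+}\quad(r\ge0).
\end{equation}

Fourth, if $|z^j\mathfrak b^{(j)}(z)|\le C$ for $z\ge0$ and $j\le m+1$, then $\mathfrak b(\tau\Delta)$ is bounded on $L^p$, $1<p<\infty$, uniformly in $\tau$ \cite{SS}. It commutes with $\Delta$, so it is also bounded on each $W^{j,p}$.

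\section{Vector field approximation framework}\label{sec:frame}

\subsection{Frames of vector fields}

Let $\psi_1,\dots,\psi_J$ be orthonormal eigenfunctions with eigenvalues $\lambda_1,\dots,\lambda_J$. The SEC frame consists of the fields $\phi_i\nabla\psi_j$. Let $X(x)$ be the $d\times J$ matrix with columns $\nabla\psi_j(x)$, and put $A=X^\top X$. Define
\[
\eta_J=\inf|X(x)^\top\xi|^2,
\]
where the infimum is over all such systems $(\psi_j)$, all $x\in\M$, and all unit vectors $\xi\in T_x\M$. This is a lower frame bound. It is positive for all large $J$, because the eigenfunction expansion of $F$ converges in $C^1$.

We fix $J$ with $\eta_J>0$ and fix $\eta\in(0,\eta_J)$. Then $A$ has constant rank $m$, and its nonzero eigenvalues are at least $\eta_J$. Its pointwise pseudoinverse $A^+$ is therefore smooth, with bounds uniform over the compact family of systems $(\psi_j)$.

\subsection{The truncated problem with a fixed threshold}

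For a symmetric matrix $G$, let $G_\eta^+$ invert $G$ on the eigenspaces with eigenvalue greater than $\eta$ and vanish on the others. Finite sections of $A$ may have eigenvalues inside the gap $(0,\eta_J)$. The next result shows that they do not affect the order of approximation.

\begin{proposition}\label{prop:frame}
Let $\hat\nu$ be a measure on $\M$ of mass at most $2\nu(\M)$, and let $\Pi\le\Pi'$ be finite-rank orthogonal projections on $L^2(\hat\nu)$. Let $\hat X$ and $\hat A=\hat A^\top$ be matrix-valued functions. Suppose that, for some $s,e>0$,
\[
\|(I-\Pi)f\|_{L^2(\hat\nu)}\le e\|f\|_{C^s}\quad\text{for all }f\in C^s,
\]
and that $\hat X-X$ and $\hat A-A$ have operator norm at most $\min\{e,\eta\}$ $\hat\nu$-almost everywhere. Put $G=\Pi\hat A\Pi$. Then
\[
\|\Pi'\hat XG_\eta^+\Pi\hat X^\top\Pi'V-V\|_{L^2(\hat\nu)}\le Ce\|V\|_{C^s}.
\]
The constant is uniform for $\eta$ in compact subsets of $(0,\eta_J)$.
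\end{proposition}

\begin{proof}
Let $\|V\|_{C^s}=1$, and take norms in $L^2(\hat\nu)$. For $f\in C^s(\M;\R^J)$,
\begin{equation}\label{eq:section}
\|\Pi Af-G\Pi f\|\le\|(A-\hat A)f\|+\|\hat A(I-\Pi)f\|\le Ce\|f\|_{C^s}.
\end{equation}
Put $b_n=(A^+)^{n+1}X^\top V$ for $n\ge0$. Then $Ab_0=X^\top V$ and $Ab_{n+1}=b_n$. Also $Xb_0=V$, since $V$ is tangent. In a derivative of order $j$ of $(A^+)^{n+1}$ at most $j$ factors are differentiated, so
\[
\|b_n\|_{C^s}\le C(n+1)^{\lceil s\rceil}\eta_J^{-n}.
\]
Let $E$ be the spectral projection of $G$ for $(-\infty,\eta]$. Since $A\ge0$, we have $G\ge-\eta$ and hence $\|EG\|\le\eta$. By \eqref{eq:section},
\[
\|E\Pi b_n\|\le\eta\|E\Pi b_{n+1}\|+Ce\|b_{n+1}\|_{C^s}.
\]
Iterating and using $\eta<\eta_J$ gives
\[
\|E\Pi b_0\|\le Ce\sum_{n\ge0}\eta^n\|b_{n+1}\|_{C^s}\le Ce.
\]
Now $\Pi\hat X^\top\Pi'V=\Pi Ab_0+O(e)=G\Pi b_0+O(e)$. Applying $G_\eta^+$, which has norm at most $1/\eta$, gives $(I-E)\Pi b_0+O(e)=b_0+O(e)$. Applying $\Pi'\hat X$ then gives $\Pi'V+O(e)=V+O(e)$.
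\end{proof}

\section{Data-driven formulation}\label{sec:data}

\subsection{Kernel approximation of the heat operator}

Let $\kappa\colon\R^d\times\R^d\to(0,\infty)$ be smooth and symmetric, and let $\omega=\sum_n\omega_n\delta_{x_n}$ with $\omega_n>0$. Define
\[
D(y)=\int\kappa(y,x)\,d\omega(x),\qquad
Pg(y)=\frac1{D(y)}\int\kappa(y,x)g(x)\,d\omega(x),\qquad \hat\nu=D\omega.
\]
The function $Pg$ is defined on $\R^d$ and depends only on the values of $g$ on the sample. On the sample, $P$ is a Markov operator, reversible with respect to $\hat\nu$. We write $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ for the norm of $L^p(\hat\nu)$ and the inner product of $L^2(\hat\nu)$.

The following condition takes the place of the spectral assumption in \cite{DGGS}.

\begin{assumption}\label{A2}
For a fixed constant $C_0$ and some $\theta\le C_0\e^2$:
\begin{enumerate}
\item[(i)] $\e^i|\nabla_x^i(\kappa-H)|\le\theta w$ on $\M\times\M$ for $0\le i\le k+2$;
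\item[(ii)] $|\int f\,d(\omega-\nu)|\le\theta\min\{|f|_{1,1},\e^{-1}|f|_{0,1}\}$ for all $f\in C^\infty$.
\end{enumerate}
\end{assumption}

Diffusion maps is the choice $\kappa=K_\e$ and $\omega=\mu_N/\hat\sigma$, where $\hat\sigma=\int K_\e(\cdot,x)\,d\mu_N(x)$. Let $\mu=\sigma\nu$ be a probability measure with smooth positive density, and define the discrepancy
\[
\delta=\sup\Big\{\Big|\int f\,d(\mu_N-\mu)\Big|:\ |f|_{0,1}\le1\Big\}.
\]

\begin{proposition}\label{prop:dm}
If $\delta\le C_1\e$, then diffusion maps satisfies Assumption~\ref{A2} with $\theta=C_0\e^2$, where $C_0$ depends only on $\M,k,\sigma,C_1$. The condition $\delta\le C_1\e$ holds, for a suitable $C_1$, in each of the following cases:
\begin{enumerate}
\item[(a)] $\e^{m+2}\ge\mathcal W_1(\mu_N,\mu)$, where $\mathcal W_1$ is the Wasserstein distance;
\item[(b)] with probability at least $1-N^{-2}$, if the $x_n$ are independent with law $\mu$ and $\e^{m+2}\ge\log N/N$.
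\end{enumerate}
\end{proposition}

The calibrated kernel is defined in Appendix~\ref{app:cal}. It is computed from the sample points by one convex quadratic program and one matrix function. It needs no sampling distribution.

\begin{proposition}\label{prop:cal}
Let $\alpha\ge2$ and $\beta>0$, and take first $k$ and then the extrapolation order $q$ sufficiently large. For all small $\e$ and every sample with $h\le\e^{1+4\beta}$, the calibrated kernel satisfies Assumption~\ref{A2} with $\theta=\e^\alpha$. Moreover, $\sum_n\omega_n^2\le C\sum_n\nu(U_n)^2$, where the $U_n$ are the Voronoi cells of the sample in $\M$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:alg}.

\subsection{The SEC reconstruction}

Let $\cL=(I-P)/\tau$, with orthonormal eigenvectors $\hat\phi_j$ and eigenvalues $0=\ell_0\le\ell_1\le\cdots$. Put
\[
\hat\lambda_j=\Xi(\ell_j),\qquad \Xi(z)=-\tau^{-1}\log(1-\tau z),\qquad \hat\Delta\hat\phi_j=\hat\lambda_j\hat\phi_j.
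\]
Only indices with $\ell_j\le\e^{-2}$ will occur, and $\Xi$ is $2$-Lipschitz on $[0,\e^{-2}]$. Let $\Pi_M$ be the orthogonal projection onto $\cH_M=\operatorname{span}\{\hat\phi_0,\dots,\hat\phi_{M-1}\}$.

The SEC approximates $\nabla\psi_j\cdot\nabla g$ by the truncated carr\'e du champ
\begin{equation}\label{eq:cdc}
\hat\Gamma_jg=\tfrac12\Pi_{L_D}\big(\hat\lambda_j\hat\phi_jg+\hat\phi_j\hat\Delta g\big)-\tfrac12\hat\Delta\Pi_{L_D}(\hat\phi_jg).
\end{equation}
For $1\le i,j\le J$, let $\hat A_{ij}=\hat\Gamma_i\hat\phi_j$, and let $\hat X$ have columns $\hat\Gamma_j\Pi_{L_1}F$. With $G=\Pi_L\hat A\Pi_L$, the reconstruction is
\begin{equation}\label{eq:est}
\hat v=\Pi_{L_2}\hat XG_\eta^+\Pi_L\hat X^\top\Pi_{L_2}v,\qquad
\hat V=\sum_{l<L_2}\langle\hat\phi_l,\hat v\rangle\frac{P\hat\phi_l}{1-\tau\ell_l}\in C^\infty(\R^d;\R^d).
\end{equation}
This is the reconstruction of \cite[Section~4.2]{DGGS} in operator notation. Indeed, the $d$-coefficients used there are $d_{ijnl}=\langle\hat\phi_i\hat\phi_l,\hat\Gamma_j\hat\phi_n\rangle$. Hence their Gram matrix is the matrix of $G$, and the right-hand side of their regression problem is $\Pi_L\hat X^\top\Pi_{L_2}v$.

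\begin{remark}
In \cite{DGGS}, $\hat\nu$ is multiplied by $a=(\pi\e^2)^{m/2}\operatorname{tr}P/\hat\nu(\M)$. This multiplies $\hat X$ by $a^{-1/2}$ and $G$ by $a^{-1}$, so its only effect on \eqref{eq:est} is to replace $\eta$ by $a\eta$. Assumption~\ref{A2} and Lemma~\ref{lem:basic}(a) below give $a=1+O(\e)$. Our constants are locally uniform in $\eta$, so all results hold for either normalization.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

\subsection{Error of the vector field approximation}

The error has two parts. One is the approximation error $L^{-s/m}$. The other, denoted $\cG$, comes from estimating the geometry and does not depend on $V$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and fix $\eta\in(0,\eta_J)$, $s,s'>0$, and $\gamma\in(0,1)$. There are constants $c,C>0$, depending only on $\M,k,C_0,J,\eta,s,s',\gamma$, with the following property. Suppose that $\e\le c$, $L\le L_2\le c\e^{-m}$, $L_1\le L_D\le c\e^{-m}$, and
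\[
\cG:=L_D^{1/2+2/m}\big(L_1^{-s'}+\theta\e^{-\gamma}\big)\le c.
\]
Then, for $V\in C^s$ and every integer $0\le r\le\min\{s,k\}$,
\begin{equation}\label{eq:main}
\|\hat V-V\|_{W^{r,2}}+L_2^{-1/2}\|\hat V-V\|_{C^r}\le C\e^{-r}\big(L^{-s/m}+\cG\big)\|V\|_{C^s}.
\end{equation}
For arbitrary data $v$, the linear map $v\mapsto\hat V$ satisfies
\begin{equation}\label{eq:stab}
\|\hat V\|_{W^{r,2}}\le C\e^{-r}\|\Pi_{L_2}v\|_2.
\end{equation}
If independent centered errors with second moments at most $\varsigma^2$ are added to the velocities, the root mean square $W^{r,2}$ error increases by at most $C\varsigma\e^{-r}(L_2\sum_n\omega_n^2)^{1/2}$.
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:main}.}
We compare $\cL$ with $\cL_0$, deduce approximation properties of the eigenvectors, and then apply Proposition~\ref{prop:frame}. These steps occupy the next three subsections. Throughout, $\zeta=\omega-\nu$ and $\bt=\theta\e^{-\gamma}$.

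\subsubsection{Comparison with the heat operator}

For smooth $f$, put
\[
f^\sharp(x)=\sup_y\frac{|f(x)-f(y)|}{\e(1+|x-y|/\e)^{m+2}},\qquad
f^\flat=\sum_{a=1}^k\e^{a-1}|\nabla^af|.
\]
For $i,j\le k$ we then have
\begin{equation}\label{eq:diff}
\e^{i+j-1}\big|\nabla_x^i\nabla_y^j(f(x)-f(y))\big|\le(1+|x-y|/\e)^{m+2}f^\sharp(x)+f^\flat(x)+f^\flat(y).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $1\le p\le\infty$ and $i\le k+2$. For $f\in C^\infty$ and $g$ defined on the sample:
\begin{enumerate}
\item[(a)] $\omega(B(x,\e))\asymp\e^m$, \ $\e^i|\nabla^i(D-1)|\le C\theta/\e$, \ and $|\int f\,d(\hat\nu-\nu)|\le C\theta|f|_{1,1}$;
\item[(b)] $\|f\|_p\le C|f|_{0,p}$ and $\|f^\sharp\|_{L^p(\nu+\omega)}+\|f^\flat\|_{L^p}\le C|f|_{1,p}$;
\item[(c)] $\e^i\|\nabla^iPg\|_{L^p}+\e^{m/p}\|Pg\|_{L^\infty}\le C\|g\|_p$;
\item[(d)] $\e^i\|\nabla^i(P-H)f\|_{L^p}\le C\theta|f|_{1,p}$.
\end{enumerate}
\end{lemma}

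\begin{proof}
(a) The first claim follows by testing Assumption~\ref{A2}(ii) on bump functions of width $\e$. It implies
\begin{equation}\label{eq:schur}
\sup_x\int w(x,y)(1+|x-y|/\e)^{2m+4}\,d(\nu+\omega)(y)\le C.
\end{equation}
The second claim follows from \eqref{eq:heat} and the identity
\[
D(x)-1=\int H(x,\cdot)\,d\zeta+\int(\kappa-H)(x,\cdot)\,d\omega.
\]
In particular, $D\asymp1$ and $|D|_{1,\infty}\le C$. The third claim now follows from \eqref{eq:prod} and
\[
\int f\,d(\hat\nu-\nu)=\int(fD+Hf)\,d\zeta+\iint f(x)(\kappa-H)(x,y)\,d\nu(x)\,d\omega(y).
\]

(b) The Sobolev inequality on balls of radius $\e$ gives, for $\rho\ge1$,
\[
\sup_{B(x,\rho\e)}|f|\le C\e^{-m}\int_{B(x,2\rho\e)}\sum_{a\le k}\e^a|\nabla^af|\,d\nu.
\]
By Schur's test, the right side has $L^p(\nu+\omega)$ norm at most $C\rho^m|f|_{0,p}$. This proves the first claim. For the second, apply the same bound to $\nabla f$ and use $f^\sharp(x)\le C\sum_{\rho=1,2,4,\dots}\rho^{-m-1}\sup_{B(x,\rho\e)}|\nabla f|$. The bound on $f^\flat$ is immediate.

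(c) We have $\e^i|\nabla_x^i(\kappa(x,y)/D(x))|\le Cw(x,y)$. Apply Schur's test and H\"older's inequality.

(d) Write $(P-H)f(x)=\int f\,d\beta_x$, where
\[
\beta_x=D(x)^{-1}\big[(\kappa-H)(x,\cdot)\,\omega+H(x,\cdot)\,\zeta+(1-D(x))H(x,\cdot)\,\nu\big].
\]
The measure $\beta_x$ has mass zero for every $x$, and therefore so do its derivatives in $x$. Hence
\[
\nabla^i(P-H)f(x)=\int(f(y)-f(x))\,d(\nabla_x^i\beta_x)(y).
\]
By Assumption~\ref{A2}, part (a), and \eqref{eq:diff}, this is at most
\[
C\theta\e^{-i}\Big(f^\sharp(x)+f^\flat(x)+\int w(x,\cdot)f^\flat\,d\nu\Big).
\]
Now use (b).
\end{proof}

For $1\le\Lambda\le1/\e$, define
\[
R=(\Lambda^2+\cL)^{-1},\qquad T=\cL R,\qquad S=\Lambda^2PR=I-(1+\tau\Lambda^2)T.
\]
Both $\Lambda^2R$ and $S$ are convex combinations of powers of $P$, so they are contractions on every $L^p(\hat\nu)$. The next lemma is an elliptic regularity estimate for $\cL$.

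\begin{lemma}\label{lem:reg}
For $1<p<\infty$ and $1\le\Lambda\le1/\e$,
\[
\sum_{i=0}^2\Lambda^{2-i}|Pg|_{i,p}\le C_p\|(\Lambda^2+\cL)g\|_p,\qquad
\|S^mg\|_\infty\le C\Lambda^{m/2}\|g\|_2.
\]
\end{lemma}

\begin{proof}
Let $u=Pg$. On all of $\M$,
\[
(I-H)u=\tau P\cL g+(P-H)u.
\]
Also $\Delta=(\Delta+\tau^{-1}\mathfrak b(\tau\Delta))(I-H)$ with $\mathfrak b(z)=z/(e^z-1)$. The multiplier theorem and Lemma~\ref{lem:basic}(c,d) give
\[
|\Delta u|_{0,p}\le C\tau^{-1}\sum_{i\le k+2}\e^i\|\nabla^i(I-H)u\|_{L^p}\le C\big(\|\cL g\|_p+|u|_{1,p}\big),
\]
since $\theta\le C\tau$. Elliptic regularity gives $|u|_{2,p}\le C(|\Delta u|_{0,p}+|u|_{0,p})$. Interpolation gives $|u|_{1,p}\le a|u|_{2,p}+Ca^{-1}|u|_{0,p}$ for $0<a\le1$. Taking $a$ small and using $|u|_{0,p}\le C\|g\|_p$, we obtain
\[
|u|_{2,p}\le C(\|\cL g\|_p+\|g\|_p).
\]
Since $\Lambda^2R$ is a contraction, $\Lambda^2\|g\|_p+\|\cL g\|_p\le3\|(\Lambda^2+\cL)g\|_p$. The first claim follows, using $a=1/\Lambda$ for the term $i=1$.

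Applied to $\Lambda^2Rg$, this claim gives $|Sg|_{0,p}+\Lambda^{-2}|Sg|_{2,p}\le C\|g\|_p$. If $1/\tilde p=1/p-1/(2m)\ge0$, the Sobolev inequality at scale $1/\Lambda$ and Lemma~\ref{lem:basic}(b) yield
\[
\|Sg\|_{\tilde p}\le C|Sg|_{0,\tilde p}\le C\Lambda^{1/2}\|g\|_p.
\]
Applying this $m$ times leads from $p=2$ to $\tilde p=\infty$.
\end{proof}

When $\theta\asymp\e^2$, Lemma~\ref{lem:basic}(d) only shows that $(\cL-\cL_0)u$ is bounded. After one application of the resolvent it is small.

\begin{lemma}\label{lem:res}
For $u\in C^\infty$ and $1\le\Lambda\le1/\e$,
\[
\|R(\cL-\cL_0)u\|_\infty\le C\bt\,[u]_\Lambda,\qquad
[u]_\Lambda:=\sum_{a=0}^{k+2}\Lambda^{-a}\|u\|_{C^{1+a}}.
\]
\end{lemma}

\begin{proof}
We first show that, for smooth $f$,
\begin{equation}\label{eq:weak}
|\langle(\cL-\cL_0)u,f\rangle|\le C\theta\sum_{i=0}^2|u|_{3-i,\infty}|f|_{i,1}.
\end{equation}
Put $\Psi(x,y)=(u(x)-u(y))(f(x)-f(y))/(2\tau)$ and $\Gamma(x)=\int H(x,\cdot)\Psi(x,\cdot)\,d\nu$. Then $\langle\cL u,f\rangle=\iint\kappa\Psi\,d\omega\,d\omega$ and $\int f\cL_0u\,d\nu=\iint H\Psi\,d\nu\,d\nu$. Therefore
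\[
\langle(\cL-\cL_0)u,f\rangle=\iint(\kappa-H)\Psi\,d\omega\,d\omega+\iint H\Psi\,d\zeta\,d\zeta+2\int\Gamma\,d\zeta-\int f\cL_0u\,d(\hat\nu-\nu).
\]
By \eqref{eq:schur} and Lemma~\ref{lem:basic}(b), the first term is at most $C\theta|u|_{1,\infty}|f|_{1,1}$. For the second, use Assumption~\ref{A2}(ii) in each variable, together with \eqref{eq:heat} and \eqref{eq:diff}. This gives the bound $C(\theta/\e)^2|u|_{1,\infty}|f|_{1,1}$, and $(\theta/\e)^2\le C_0\theta$.

For the third term, differentiating $e^{-(\tau-t)\Delta}(e^{-t\Delta}u\;e^{-t\Delta}f)$ in $t$ shows that
\[
\Gamma=\frac{(u-Hu)(f-Hf)}{2\tau}+\frac1\tau\int_0^\tau e^{-(\tau-t)\Delta}\big(\nabla e^{-t\Delta}u\cdot\nabla e^{-t\Delta}f\big)\,dt.
\]
Thus $|\Gamma|_{1,1}\le C(|u|_{2,\infty}|f|_{1,1}+|u|_{1,\infty}|f|_{2,1})$ by \eqref{eq:prod} and \eqref{eq:semi}, and Assumption~\ref{A2}(ii) applies. By Lemma~\ref{lem:basic}(a), the fourth term is at most $C\theta(|u|_{3,\infty}|f|_{0,1}+|u|_{2,\infty}|f|_{1,1})$. This proves \eqref{eq:weak}.

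Let $p'=m/\gamma$ and let $p$ be its conjugate exponent. Decompose a function on the sample as $g=Pg+\tau\cL g$. To $Pg$ we apply \eqref{eq:weak} and Lemma~\ref{lem:reg}, noting that $\Lambda^{i-2}|u|_{3-i,\infty}\le C[u]_\Lambda$. To $\tau\cL g$ we apply $\tau(\cL-\cL_0)=H-P$ and Lemma~\ref{lem:basic}(d). The result is
\[
|\langle(\cL-\cL_0)u,g\rangle|\le C\theta[u]_\Lambda\|(\Lambda^2+\cL)g\|_p.
\]
By duality, $z=R(\cL-\cL_0)u$ satisfies $\|z\|_{p'}\le C\theta[u]_\Lambda$. Finally, $(1+\tau\Lambda^2)z=Pz+(H-P)u$. Lemma~\ref{lem:basic}(c,d) then gives $\|z\|_\infty\le C\e^{-\gamma}\theta[u]_\Lambda$.
\end{proof}

\subsubsection{Approximation by eigenvectors}

\begin{lemma}\label{lem:approx}
Let $1\le M\le c\e^{-m}$. Then $M<N$, $1+\ell_M\asymp M^{2/m}$, $1+\ell_M\le\e^{-2}$, and
\begin{equation}\label{eq:nik}
\|g\|_\infty\le CM^{1/2}\|g\|_2\quad\text{for all }g\in\cH_M.
\end{equation}
For every $s>0$ and $f\in C^s$,
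\begin{equation}\label{eq:jack}
\|(I-\Pi_M)f\|_2+M^{-1/2}\|(I-\Pi_M)f\|_\infty\le C_s(M^{-s/m}+\bt)\|f\|_{C^s}.
\end{equation}
\end{lemma}

\begin{proof}
If $u\in\operatorname{span}\{\phi_0,\dots,\phi_M\}$ and $\|u\|_{L^2}=1$, then $|u|_{j,2}\le CM^{j/m}$. Lemma~\ref{lem:basic} and \eqref{eq:schur} give
\[
\big|\|u\|_2^2-1\big|\le C\theta M^{1/m}\le\tfrac12,\qquad
\langle\cL u,u\rangle\le C\|u^\sharp\|_{L^2(\omega)}^2\le CM^{2/m}.
\]
Hence $M<N$, and $\Lambda^2:=1+\ell_M\le CM^{2/m}$ by the min--max principle. For small $c$ this is at most $\e^{-2}$. We use this $\Lambda$ in the rest of the proof.

The eigenvalues of $S$ on $\cH_{M+1}$ are at least $3/8$. Lemma~\ref{lem:reg} therefore gives $\|g\|_\infty\le C\Lambda^{m/2}\|g\|_2$ on that space, which proves \eqref{eq:nik}. Equivalently, $\sum_{j\le M}\hat\phi_j^2\le C\Lambda^m$. Integrating gives $M\le C\Lambda^m$, so $\Lambda\asymp M^{1/m}$.

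Let $\|f\|_{C^s}\le1$, take $u=f_\Lambda$ from \eqref{eq:moll}, and fix an integer $n\ge s/2$. Since $Tu=R\cL_0u+R(\cL-\cL_0)u$ and $T$ commutes with $R$, Lemma~\ref{lem:res} gives
\[
\|T^nu\|_\infty\le\Lambda^{-2}\|T^{n-1}\cL_0u\|_\infty+C\bt[u]_\Lambda.
\]
Iterating and using \eqref{eq:semi} and \eqref{eq:moll},
\[
\|T^nu\|_\infty\le\Lambda^{-2n}\|\cL_0^nu\|_\infty+C\bt\sum_{i<n}\Lambda^{-2i}[\cL_0^iu]_\Lambda\le C\big(\Lambda^{-s}+\bt\Lambda^{(1-s)_+}\big).
\]
Since $\bt\Lambda\le C$ and $\|f-u\|_\infty\le C\Lambda^{-s}$, we obtain
\begin{equation}\label{eq:Tn}
\|T^nf\|_\infty\le C(\Lambda^{-s}+\bt).
\end{equation}
If $\ell_M\ge1$, then $T\ge1/3$ on $\cH_M^\perp$, and the $L^2$ part of \eqref{eq:jack} follows. Otherwise $M\le C$ and that part is trivial.

For the uniform bound, let $Q=I-(I-S^m)^n$ and write
\[
(I-\Pi_M)f=Q(I-\Pi_M)f+(I-Q)f-\Pi_M(I-Q)f.
\]
The polynomial $Q$ has $S^m$ as a factor, so $\|Qg\|_\infty\le CM^{1/2}\|g\|_2$. This bounds the first term. Moreover,
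\[
I-Q=(1+\tau\Lambda^2)^n(I+S+\dots+S^{m-1})^nT^n,
\]
so \eqref{eq:Tn} and \eqref{eq:nik} bound the other two.
\end{proof}

Individual eigenvectors need to be identified only for $j\le J$. No simplicity of eigenvalues is required.

\begin{lemma}\label{lem:low}
There are orthonormal functions $\psi_1,\dots,\psi_J$ with $\Delta\psi_j=\lambda_j\psi_j$ and
\[
|\hat\lambda_j-\lambda_j|+\|\hat\phi_j-\psi_j\|_\infty\le C\bt.
\]
\end{lemma}

\begin{proof}
Take $\Lambda=1$. Put $\ell_i^0=(1-e^{-\tau\lambda_i})/\tau$ and $r_i=(1+\ell_i^0)^{-1}$, so that $\Xi(\ell_i^0)=\lambda_i$. If $\Delta\psi=\lambda_i\psi$, then $R\psi-r_i\psi=-r_iR(\cL-\cL_0)\psi$. Hence
\begin{equation}\label{eq:quasi}
\|R\psi-r_i\psi\|_\infty\le C\bt\|\psi\|_{C^{k+3}}.
\end{equation}

Let $E_M\subset L^2(\hat\nu)$ be spanned by the restrictions of $\phi_0,\dots,\phi_{M-1}$. For $\|g\|_2=1$, write $Rg=PRg+\tau\cL Rg$. By Lemma~\ref{lem:reg}, $|PRg|_{2,2}\le C$. Removing the first $M$ terms of the eigenfunction expansion of $PRg$ therefore leaves a function with $|\cdot|_{0,2}\le C/\lambda_M$. Thus $Rg$ is within $C(\lambda_M^{-1}+\tau)$ of $E_M$, with $C$ independent of $M$. Fix $M>J$ so that this distance is at most $r_J/2$ for all small $\e$.

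By Lemma~\ref{lem:basic}(a), the restrictions of $\phi_0,\dots,\phi_{M-1}$ are within $O(\theta)$ of an orthonormal basis of $E_M$. By \eqref{eq:quasi} and self-adjointness, $R$ is within $C\bt$ in operator norm of a block diagonal operator. Its block on $E_M$ is $\operatorname{diag}(r_0,\dots,r_{M-1})$, and its block on $E_M^\perp$ has norm at most $r_J/2$. Distinct values among these $r_i$ stay separated as $\e\to0$.

Weyl's inequality and the Davis--Kahan theorem now give, for $j\le J$,
\[
|\ell_j-\ell_j^0|+\|\hat\phi_j-\psi_j\|_2\le C\bt
\]
for some eigenfunctions $\psi_j$ with eigenvalues $\lambda_j$. The bound on $\hat\lambda_j$ follows. The $\psi_j$ are orthonormal up to $O(\bt)$, so we may orthonormalize them within each eigenspace.

Finally, $S$ is an affine function of $R$. Let $s_j\ge c$ be its eigenvalue at $\hat\phi_j$, and put $z=\hat\phi_j-\psi_j$. By \eqref{eq:quasi}, $\|Sz-s_jz\|_\infty\le C\bt$. Hence $s_j^m\|z\|_\infty\le\|S^mz\|_\infty+C\bt\le C\bt$ by Lemma~\ref{lem:reg}.
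\end{proof}

\subsubsection{Frame elements and reconstruction}

From now on, $X$ and $A$ are built from the functions $\psi_j$ of Lemma~\ref{lem:low}.

\begin{lemma}\label{lem:geom}
We have $\|\hat X-X\|_\infty+\|\hat A-A\|_\infty\le C\cG$.
\end{lemma}

\begin{proof}
For $M\le c\e^{-m}$ and $f$ in a bounded subset of $C^\infty$, we claim that
\begin{equation}\label{eq:comm}
\|\hat\Delta\Pi_Mf-\Pi_M\Delta f\|_2\le CM^{2/m}(\bt+M^{-s'}).
\end{equation}
If $\lambda_i\le\e^{-2}$, the Lipschitz bound on $\Xi$ and Lemma~\ref{lem:res} with $\Lambda=1$ give
\[
\|(\hat\Delta-\lambda_i)\Pi_M\phi_i\|_2\le2\|\Pi_M(\cL-\cL_0)\phi_i\|_2\le C(1+\ell_M)\bt\|\phi_i\|_{C^{k+3}}.
\]
If $\lambda_i>\e^{-2}$, the left side is at most $C\lambda_i\|\phi_i\|_{C^0}$. The norms of $\phi_i$ grow polynomially in $i$, while the expansion coefficients of $f$ decay faster than any power. The indices with $\lambda_i>\e^{-2}$ thus contribute $O(\e^{ms'})=O(M^{-s'})$, and summation proves \eqref{eq:comm}.

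Put $e_1=L_1^{-s'}+\bt$. Let $(g,f)$ be either $(\hat\phi_i,\psi_i)$ with $1\le i\le J$, or a component of $(\Pi_{L_1}F,F)$. Lemma~\ref{lem:low}, \eqref{eq:jack} with $s=ms'$, and \eqref{eq:comm} give
\[
\|g-f\|_2\le Ce_1,\qquad\|\hat\Delta g-\Delta f\|_2\le CL_D^{2/m}e_1.
\]
Since $\|\hat\phi_j-\psi_j\|_\infty\le C\bt$, we also have $\|\hat\phi_jg-\psi_jf\|_2\le Ce_1$. We insert these bounds in \eqref{eq:cdc}, use $\|\hat\Delta\Pi_{L_D}\|\le CL_D^{2/m}$, and apply \eqref{eq:comm} to $\psi_jf$. Because
\[
2\nabla\psi_j\cdot\nabla f=\lambda_j\psi_jf+\psi_j\Delta f-\Delta(\psi_jf),
\]
we obtain
\[
\|\hat\Gamma_jg-\Pi_{L_D}(\nabla\psi_j\cdot\nabla f)\|_2\le CL_D^{2/m}e_1.
\]
The function on the left lies in $\cH_{L_D}$. By \eqref{eq:nik} and the uniform part of \eqref{eq:jack},
\[
\|\hat\Gamma_jg-\nabla\psi_j\cdot\nabla f\|_\infty\le CL_D^{1/2+2/m}e_1=C\cG.\qedhere
\]
\end{proof}

We can now prove the theorem. Let $\|V\|_{C^s}\le1$ and put $\mathcal E=L^{-s/m}+\cG$. Note that $\bt+\e^s\le C\mathcal E$. For $c$ small, Lemmas~\ref{lem:approx} and~\ref{lem:geom} verify the hypotheses of Proposition~\ref{prop:frame} with $e=C\mathcal E$. Hence
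\[
\|\hat v-V\|_2\le C\mathcal E.
\]

It remains to pass from the sample to $\M$. On $\cH_{L_2}$ the operator $P$ has an inverse of norm at most $4/3$, and $\hat V=Pg$ with $g=P^{-1}\hat v$. Take $u=V_{1/\e}$ from \eqref{eq:moll}, fix an integer $n\ge s/2$, and put
\[
U=\sum_{i<n}(I-H)^iu,\qquad\text{so that}\qquad HU=u-\tau^n\cL_0^nu.
\]
Then $\|U\|_{C^s}\le C$, $|U|_{1,\infty}\le C\e^{-(1-s)_+}$, and $\|HU-V\|_{C^r}\le C\e^{s-r}$. By Lemma~\ref{lem:basic}(d),
\begin{equation}\label{eq:PU}
\e^r\|PU-V\|_{C^r}\le C\big(\e^s+\theta\e^{-(1-s)_+}\big)\le C\mathcal E.
\end{equation}
On the sample, $g-U=P^{-1}\Pi_{L_2}(\hat v-PU)-(I-\Pi_{L_2})U$. Lemma~\ref{lem:approx} therefore gives
\begin{equation}\label{eq:gU}
\|g-U\|_2+L_2^{-1/2}\|g-U\|_\infty\le C\mathcal E.
\end{equation}
Since $\hat V-V=P(g-U)+(PU-V)$, the bound \eqref{eq:main} follows from \eqref{eq:PU}, \eqref{eq:gU}, and Lemma~\ref{lem:basic}(c).

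The bound \eqref{eq:stab} follows from Lemma~\ref{lem:basic}(c), $\|\hat X\|_\infty\le C$, and $\|G_\eta^+\|\le1/\eta$. For independent centered errors $\xi_n$, \eqref{eq:nik} gives
\[
\mathbb E\|\Pi_{L_2}\xi\|_2^2=\sum_n\hat\nu(\{x_n\})^2\,\mathbb E|\xi_n|^2\sum_{l<L_2}\hat\phi_l(x_n)^2\le C\varsigma^2L_2\sum_n\omega_n^2.
\]
With \eqref{eq:stab} and linearity, this proves the last assertion of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\subsection{Orbit reconstruction}

The field $\hat V$ is not exactly tangent to $\M$, so its orbits may leave the manifold. Controlling them requires an estimate in a neighborhood of $\M$. Let $\varrho$ be the reach of $\M$, let $\pi_\M$ be the nearest-point projection, and let $\Phi^t$ be the flow of $V$. Set $\varrho_*=\varrho/2$ for diffusion maps and $\varrho_*=\e^{2+2\beta}$ for the calibrated kernel.

\begin{proposition}\label{prop:orbit}
For either kernel, let the hypotheses of Theorem~\ref{thm:main} hold with $s\ge1$ and $\|V\|_{C^s}\le1$. Suppose that $e_\infty:=L_2^{1/2}(L^{-s/m}+\cG)\le\e$. For every $x\in\M$, the solution of $\dot y=\hat V(y)$, $y(0)=x$, satisfies
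\[
|y(t)-\Phi^t(x)|\le e_\infty(e^{Ct}-1)
\]
for all $t\ge0$ at which the right side is less than $\varrho_*$. For diffusion maps we also have $|\hat V-V\circ\pi_\M|\le C\e$ within distance $\varrho/2$ of $\M$.
\end{proposition}

The proof is in Appendix~\ref{app:orbit}. The last assertion explains, near $\M$, the almost constant radial extension seen numerically in \cite[Section~6.1]{DGGS}.

\section{Examples and rates}\label{sec:ex}

If $\theta\le C\e^\alpha$ with $\alpha\ge2$, and $0<\gamma<1/4$, then taking $s'=\alpha/\gamma$ shows that
\begin{equation}\label{eq:choice}
L_1=L_D=\lceil\e^{-\gamma}\rceil\qquad\text{gives}\qquad\cG\le C\e^{\alpha-7\gamma/2}.
\end{equation}
By the \emph{noisy model} we mean that the $x_n$ are independent with law $\mu$ and that, given these points, the velocities carry independent centered errors with uniformly bounded second moments. All bounds stated for $V\in C^s$ are uniform over the unit ball of $C^s$.

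\subsection{Diffusion maps}

\begin{corollary}\label{cor:dm}
Let $\hat V$ be computed with diffusion maps and a fixed $\eta\in(0,\eta_J)$.
\begin{enumerate}
\item[(a)] Suppose $\mu_N\to\mu$ weakly. As $N\to\infty$, choose parameters such that $\e\to0$, $\e^{m+2}\ge\mathcal W_1(\mu_N,\mu)$, $L,L_1\to\infty$, $L\le L_2\le c\e^{-m}$, and $L_1=L_D\le\e^{-1/2}$. Then $\|\hat V-V\|_{L^2}\to0$ for every continuous $V$.
\item[(b)] Suppose $\delta\le C_1\e$, and use \eqref{eq:choice} with $L=L_2\le c\e^{-m}$. For $V\in C^s$,
\[
\|\hat V-V\|_{L^2}\le C(L^{-s/m}+\e^{2-4\gamma}).
\]
If $V\in C^\infty$ and $L=\lceil\e^{-\gamma}\rceil$, then $\|\hat V-V\|_{C^r}=O(\e^{2-r-4\gamma})$ for $r=0,1$. The orbit error is then $O(\e^{2-4\gamma})$ on bounded time intervals.
\item[(c)] In the noisy model, let $V\in C^s$ with $s>1$ and $(m-2)s<2m$. Take $\e=(\log N/N)^{1/(m+2)}$, $L=L_2\asymp N^{m/(2s+m)}$, and \eqref{eq:choice} with $\gamma$ small. Then
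\[
\|\hat V-V\|_{L^2}=O_{\mathbb P}\big(N^{-s/(2s+m)}\big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:dm} applies in each case. In (a), take $s'=3$ and $\gamma=1/2$, so that $\cG\le L_D^{-1/2}+C\e^{1/4}\to0$. Then \eqref{eq:main} gives convergence for smooth fields, and \eqref{eq:stab} extends it to continuous fields by density.

Part (b) follows from \eqref{eq:main}, \eqref{eq:choice}, and Proposition~\ref{prop:orbit}, taking $s\ge2m/\gamma$ when $V$ is smooth.

In (c), $s>1$ ensures $L\le c\e^{-m}$ for large $N$. The condition $(m-2)s<2m$ is equivalent to $2/(m+2)>s/(2s+m)$, so $\cG$ is of lower order. Since $\omega_n\le C/N$ (Appendix~\ref{app:dm}), the noise contributes $O_{\mathbb P}(\sqrt{L/N})$.
\end{proof}

For uniform grids in the angle coordinates of a circle or a curved torus, Poisson summation gives $\delta\le C(N^{1/m}\e)^{-k}$. Part (b) therefore covers the sampling schemes in the experiments of \cite{DGGS}, whenever $\e^{k+1}\ge N^{-k/m}$.

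\subsection{Rotation of the circle}

The term $\e^2$ is an actual error of the algorithm. Let $\M$ be the unit circle and $V$ its unit tangent field. Use diffusion maps on $N\ge\e^{-2}$ equispaced points, with $J=2$, $\eta<\eta_2=1/\pi$, $L,L_1,L_2\ge3$, and $L_D\ge5$. We claim that
\begin{equation}\label{eq:sat}
\hat V=(1+\e^2/4)V+O(\e^4)\quad\text{uniformly on }\M.
\end{equation}

The eigenvectors of $P$ are Fourier modes. Up to aliasing errors smaller than any power of $\e$, the eigenvalue at frequency $n$ is $I_n(z)/I_0(z)$, where $z=2/\e^2$ and $I_n$ is the modified Bessel function. The expansion
\[
\log\frac{I_n(z)}{I_0(z)}=-\frac{n^2}{2z}-\frac{n^2}{4z^2}+O(z^{-3})
\]
gives $\hat\lambda_3=4+\e^2+O(\e^4)$ at frequency $2$.

We may take $(\hat\phi_1,\hat\phi_2)^\top=aF$ with $a^2=2/\hat\nu(\M)\to1/\pi$. In the decomposition $FF^\top=\frac12I+\frac12(FF^\top-VV^\top)$, the last term has frequency $2$. Hence \eqref{eq:cdc} gives
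\[
a^{-2}\hat A=a^{-1}\hat X=\tfrac14\hat\lambda_3VV^\top+\big(\hat\lambda_1-\tfrac14\hat\lambda_3\big)FF^\top.
\]
Thus $V$ is an eigenvector of $G$ with eigenvalue $a^2\hat\lambda_3/4>\eta$, and $\hat v=\frac14\hat\lambda_3V$. The extension in \eqref{eq:est} reproduces frequency $1$ up to aliasing, which proves \eqref{eq:sat}. Increasing $N$ or the spectral resolutions does not remove this error.

\subsection{The calibrated kernel}

\begin{corollary}\label{cor:cal}
Let $V\in C^s$ with $s>0$, and let $0\le r<s$ be an integer. Use the calibrated kernel with $\alpha=s+2$ and $k\ge r$, a fixed $\eta\in(0,\eta_J)$, the choice \eqref{eq:choice}, and $L=L_2=\lfloor c\e^{-m}\rfloor$.
\begin{enumerate}
\item[(a)] Let $\beta>0$. For every sample with small fill distance $h$, the choice $\e=h^{1/(1+4\beta)}$ gives
\[
\|\hat V-V\|_{W^{r,2}}\le Ch^{(s-r)/(1+4\beta)},\qquad
\|\hat V-V\|_{C^r}\le Ch^{(s-r-m/2)/(1+4\beta)}.
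\]
If $s>2+2\beta+m/2$, the bound for the $C^0$ norm also holds for orbits on bounded time intervals.
\item[(b)] In the noisy model, the choices $\e=N^{-1/(2s+m)}$ and $\beta<s/(2m)$ give
\[
\|\hat V-V\|_{W^{r,2}}=O_{\mathbb P}\big(N^{-(s-r)/(2s+m)}\big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:cal} and \eqref{eq:choice}, $L^{-s/m}+\cG\le C\e^s$. Part (a) follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:orbit}.

In (b), a covering argument gives $h\le C(\log N/N)^{1/m}\le\e^{1+4\beta}$ with probability tending to one. If $x$ and $x'$ lie in the same Voronoi cell, the open ball of radius $\dist(x,x')/2$ around one of them contains no sample point. Hence
\[
\mathbb E\sum_n\nu(U_n)^2\le2\iint e^{-cN\dist(x,x')^m}\,d\nu(x)\,d\nu(x')\le C/N.
\]
The noise therefore contributes $O_{\mathbb P}(\e^{-r}(N\e^m)^{-1/2})=O_{\mathbb P}(\e^{s-r})$.
\end{proof}

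The Sobolev exponents cannot be improved by any method, even if $\M$ is known. Given $N$ sample points, choose $2N$ disjoint balls of radius $\rho\asymp N^{-1/m}$. At least $N$ of them contain no sample point. Placing a tangent bump of height $c\rho^s$ in each empty ball gives a field $V$ with $\|V\|_{C^s}\le1$ and $\|V\|_{W^{r,2}}\ge cN^{-(s-r)/m}$. The data do not distinguish $V$ from $-V$. For $h\asymp N^{-1/m}$, this lower bound matches (a) as $\beta\to0$.

With Gaussian noise, Stone's lower bound \cite{Sto} says that the $r$th derivatives of a $C^s$ regression function of $m$ variables cannot be estimated in $L^2$ faster than $N^{-(s-r)/(2s+m)}$, uniformly over the unit ball. Applied to scalar multiples of a unit vector field in one chart, it shows that Corollaries~\ref{cor:dm}(c) and~\ref{cor:cal}(b) are minimax optimal.

\section{Discussion}\label{sec:disc}

The SEC reconstruction is statistically optimal once the kernel is accurate enough. Its second-order ceiling is caused by diffusion maps. The analysis also suggests a different choice of parameters from the order of limits in \eqref{eq:old}. The threshold $\eta$ can stay fixed, and $L_1$ and $L_D$ need only grow like a small power of $1/\e$.

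Some limitations remain. Our hypothesis on the kernel is quantitative, so Theorem~\ref{thm:main} does not cover every kernel allowed by the qualitative assumption of \cite{DGGS}. The noise-free rate loses an arbitrarily small power of $h$, and we do not claim that the factor $L_2^{1/2}$ in the uniform bound is optimal. The manifold is smooth, the sampled states are exact, and the admissible values of $J$ and $\eta$ depend on $\M$. Finally, the calibrated kernel uses a large extrapolation order, and we have not tested it numerically.

\appendix

\section{Algorithms}\label{app:alg}

\subsection{Diffusion maps}\label{app:dm}

\begin{proof}[Proof of Proposition~\ref{prop:dm}]
Assumption~\ref{A2}(i) follows from \eqref{eq:heat}. The same bounds give $\|K_\e\sigma-\sigma\|_{C^i}\le C\e^{2-i}$ and $\|\hat\sigma-K_\e\sigma\|_{C^i}\le C\delta\e^{-i}$. Since $\delta\le C_1\e$, we get $\hat\sigma\ge c$ and $|1/\hat\sigma|_{1,\infty}\le C$. In particular, $\omega\le C\mu_N$.

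Given $f$, put $u=f/\hat\sigma$, so that $|u|_{j,1}\le C|f|_{j,1}$ for $j=0,1$. By symmetry of the kernel, $\int f\,d\nu=\int K_\e u\,d\mu_N$. Therefore
\[
\int f\,d(\omega-\nu)=\int(u-K_\e u)\,d(\mu_N-\mu)+\int u\,(\sigma-K_\e\sigma)\,d\nu.
\]
By \eqref{eq:heat} and \eqref{eq:semi}, $|u-K_\e u|_{0,1}\le C\min\{\e|u|_{1,1},|u|_{0,1}\}$. The first term is at most $\delta$ times this quantity, and the second is at most $C\e^2\|u\|_{L^1}$. This proves Assumption~\ref{A2}(ii).

Case (a) follows from the Sobolev bound $\|\nabla f\|_{L^\infty}\le C\e^{-m-1}|f|_{0,1}$.

For (b), take a smooth partition of unity $(\chi_i)$ subordinate to $O(\e^{-m})$ balls $B_i$ of radius $\e$, whose doubles have bounded overlap. In normal coordinates rescaled by $\e$, cut $f$ off outside $2B_i$ and expand it in Fourier modes $e_n$, $n\in\mathbb Z^m$, on a fixed cube. Integration by parts bounds the coefficients by
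\[
C(1+|n|)^{-k}\e^{-m}\int_{2B_i}\sum_{a\le k}\e^a|\nabla^af|\,d\nu.
\]
Each $\chi_ie_n$ is bounded and has variance $O(\e^m)$, and $N\e^m\ge\log N$. Bernstein's inequality and a union bound give, with probability at least $1-N^{-2}$,
\[
\Big|\int\chi_ie_n\,d(\mu_N-\mu)\Big|\le C\Big(\frac{\e^m\log N}{N}\Big)^{1/2}\log(2+|n|)\quad\text{for all }i,n.
\]
Summing over $n$ and $i$ gives $\delta\le C(\log N/(N\e^m))^{1/2}\le C\e$.
\end{proof}

\subsection{The calibrated kernel}\label{app:cal}

Fix $\beta>0$ and an integer $q\ge2$, and put $\e_i=\e^{1+i\beta}$. Let $a_l,a_l'$, $1\le l\le q$, solve the Vandermonde systems
\[
\sum_la_ll^{2j}=\delta_{j0},\qquad\sum_la_l'l^{2j}=\delta_{j1},\qquad0\le j<q.
\]
Define the kernels $Z_i=\sum_la_lK_{l\e_i}$ and $Y=4\e_2^{-2}\sum_la_l'K_{l\e_2}$. The construction has three steps.
\begin{enumerate}
\item Minimize $\sum_n\omega_n^2$ subject to $\omega_n\ge0$, $\sum_n\omega_n\le1/\e$, and
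\[
\Big|\sum_nZ_3(x_l,x_n)\omega_n-1\Big|\le\e^{q\beta}\quad\text{for }1\le l\le N.
\]
Then add $\e^{q\beta}/N$ to each weight.
\item On $L^2(\omega)$, form the self-adjoint operator $Bf(x)=\int Y(x,y)(f(x)-f(y))\,d\omega(y)$, and let $\Theta=\exp(-\tau|B|)$.
\item For $x,y\in\R^d$, put
\[
\kappa_0(x,y)=\langle Z_1(x,\cdot),\Theta Z_1(y,\cdot)\rangle_{L^2(\omega)},\qquad\kappa=\vartheta\,\chi(\kappa_0/\vartheta).
\]
Here $\vartheta=\e^{q\beta/2}$, and $\chi\colon\R\to(0,\infty)$ is a fixed smooth Lipschitz function with $\chi(z)=z+2$ for $z\ge-1$.
\end{enumerate}
The kernel $\kappa$ is smooth, symmetric, and strictly positive.

\begin{proof}[Proof of Proposition~\ref{prop:cal}]
Call a quantity \emph{negligible} if it is at most $C_q\e^{q\beta-C_*}$, with $C_*$ independent of $q$. This property is preserved under multiplication by any power of $\e$ that does not depend on $q$.

We use the standard Gaussian expansion
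\[
\Big\|K_\rho f-\sum_{j<n}\rho^{2j}\mathcal D_jf\Big\|_{C^a}\le C\rho^{2n}\|f\|_{C^{2n+a}},
\]
where the $\mathcal D_j$ are differential operators. It follows by substituting $y=\exp_x(\rho z)$ and applying Taylor's formula in $\rho$; odd orders vanish by symmetry. Here $\mathcal D_0=I$ and $\mathcal D_1f=f\mathcal D_11-\Delta f/4$ \cite{CL}. Consequently, for $1\le n\le q$,
\begin{equation}\label{eq:rich}
\begin{gathered}
\|Z_if-f\|_{C^a}\le C\e_i^{2n}\|f\|_{C^{2n+a}},\\
\Big|\int Y(x,\cdot)(f(x)-f)\,d\nu-\Delta f(x)\Big|\le C\e_2^{2q-2}\|f\|_{C^{2q}}.
\end{gathered}
\end{equation}

\emph{Feasibility.} Let $\omega^0=\sum_n\nu(U_n)\delta_{x_n}$ and $\rho=C_2\e_4$, and recall that $h\le\e_4$. Choose a partition of unity $(\chi_i)$ supported in balls $B(z_i,2\rho)$ of bounded overlap, with $\chi_i\ge c$ on $B(z_i,\rho)$ and $|\nabla\chi_i|\le C/\rho$. Use normal coordinates at $z_i$, divided by $\rho$.

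The measure $\omega^0$ is obtained from $\nu$ by moving mass a distance at most $h$. The moments of degree less than $4q$ of $\rho^{-m}\chi_i\omega^0$ and $\rho^{-m}\chi_i\nu$ therefore differ by $O(1/C_2)$. The Gram matrix of the latter measure on polynomials of degree less than $2q$ is uniformly positive definite. For $C_2$ large, we can thus find a polynomial $p_i$ of degree less than $2q$, with $|p_i|\le1/2$ on $B(z_i,2\rho)$, such that $\chi_i(1+p_i)\omega^0$ and $\chi_i\nu$ have equal moments of degree less than $2q$.

Put $\omega^*=\sum_i\chi_i(1+p_i)\omega^0$. Then $\frac12\omega^0\le\omega^*\le\frac32\omega^0$, and Taylor's formula gives
\begin{equation}\label{eq:star}
\Big|\int f\,d(\omega^*-\nu)\Big|\le C\e_4^{2q}\|f\|_{C^{2q}}.
\end{equation}
With \eqref{eq:rich}, this gives $|\int Z_3(x,\cdot)\,d\omega^*-1|\le C\e^{2q\beta}\e_3^{-m}$. Hence $\omega^*$ is feasible for large $q$ and small $\e$. Minimality and $\sum_n\nu(U_n)^2\ge\nu(\M)^2/N$ give the stated bound on $\sum_n\omega_n^2$.

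\emph{Quadrature.} Let $u(x)=\int Z_3(x,\cdot)\,d\omega-1$. It is negligible on the sample, and $\|u^2\|_{C^{2q}}\le C\e^{-2}\e_3^{-2m-2q}$. Applying \eqref{eq:star} to $u^2$ shows that $\|u\|_{L^2}$ is negligible. By symmetry of $Z_3$,
\[
\int f\,d(\omega-\nu)=\int(f-Z_3f)\,d\omega+\int fu\,d\nu.
\]
Therefore
\begin{equation}\label{eq:quad}
\Big|\int f\,d(\omega-\nu)\Big|\le C\e^{-1}\e_3^{2n}\|f\|_{C^{2n}}+C\|u\|_{L^2}\|f\|_{C^0},\qquad1\le n\le q.
\end{equation}
Fix $n$ with $6n\beta>\alpha+m+1$, and take $k\ge2n+m+2$. Then $\|f\|_{C^{2n}}\le C\e^{-m-2n}|f|_{0,1}$. For large $q$, the right side of \eqref{eq:quad} is at most $\e^\alpha|f|_{0,1}$. This proves Assumption~\ref{A2}(ii).

\emph{The kernel.} Apply \eqref{eq:quad} with $n=q$ to $Y(x,\cdot)(f(x)-f)$, and use \eqref{eq:rich}. Since $\e_3/\e_2=\e_2/\e_1=\e^\beta$, the difference $Bf-\Delta f$ is bounded on the sample by a negligible multiple of $\sum_{a\le2q}\e_1^a\|f\|_{C^a}$.

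The function $z\mapsto e^{-\tau|z|}$ is $\tau$-Lipschitz, so the spectral theorem gives
\[
\|(\Theta-H)\phi_j\|_{L^2(\omega)}\le\tau\|(B-\lambda_j)\phi_j\|_{L^2(\omega)}.
\]
This is at most a negligible multiple of $(1+\e_1^2\lambda_j)^q(1+\lambda_j)^{m/2}$.

Let $y\in\M$ and $f=Z_1(y,\cdot)$. For every $n$, the expansion coefficients of $f$ are bounded by $C_n\e_1^{-m}(1+\e_1^2\lambda_j)^{-n}$. By Weyl's law, summation over $j$ costs at most a factor $C\e_1^{-3m}$. Thus $\|(\Theta-H)f\|_{L^2(\omega)}$ is negligible. Also $Hf(z)=Z_1[H(z,\cdot)](y)$, which differs negligibly from $H(z,y)$ by \eqref{eq:heat} and \eqref{eq:rich}. Hence
\begin{equation}\label{eq:Theta}
\sup_{y\in\M}\|\Theta Z_1(y,\cdot)-H(\cdot,y)\|_{L^2(\omega)}\quad\text{is negligible.}
\end{equation}
For $x,y\in\M$ and $i\le k+2$, we use \eqref{eq:Theta}, \eqref{eq:quad}, and \eqref{eq:rich} in turn. Up to negligible errors, they give
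\[
\nabla_x^i\kappa_0(x,y)\approx\int\nabla_x^iZ_1(x,\cdot)H(\cdot,y)\,d\omega\approx\int\nabla_x^iZ_1(x,\cdot)H(\cdot,y)\,d\nu\approx\nabla_x^iH(x,y).
\]
For large $q$ and small $\e$, the total error is at most $\vartheta$. Then $\kappa_0\ge-\vartheta$ on $\M\times\M$, so $\kappa=\kappa_0+2\vartheta$ there and $|\nabla_x^i(\kappa-H)|\le3\vartheta$. Since $w\ge c\e^{2m+5}$, Assumption~\ref{A2}(i) follows for large $q$.
\end{proof}

\section{Proof of Proposition~\ref{prop:orbit}}\label{app:orbit}

Recall that $\hat V=Pg$. Since $s\ge1$, the function $U$ in \eqref{eq:gU} satisfies $\|U-V\|_{C^0}\le C\e$. Together with $e_\infty\le\e$, this gives $\|g-V\|_\infty\le C\e$. Let $y$ be within distance $\varrho_*$ of $\M$, and put $x=\pi_\M(y)$. We claim that
\begin{equation}\label{eq:normal}
|\hat V(y)-\hat V(x)|\le C|y-x|.
\end{equation}
We use Federer's inequality \cite[Theorem~4.8]{Fed}:
\[
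2|(y-x)\cdot(z-x)|\le|y-x|\,|z-x|^2/\varrho\qquad(z\in\M).
\]

For diffusion maps, it shows that $|y-z|^2-|y-x|^2$ lies between $\frac12|z-x|^2$ and $\frac32|z-x|^2$. Let $\rho_y$ be the probability measure proportional to $K_\e(y,\cdot)\omega$. By Lemma~\ref{lem:basic}(a), $\int|z-x|^2\,d\rho_y(z)\le C\e^2$. Now $\hat V(y)=\int g\,d\rho_y$, and its Jacobian is $2\e^{-2}\operatorname{Cov}_{\rho_y}(g(z),z)$. Since $|g(z)-V(x)|\le C(\e+|z-x|)$ on the sample, we get $|\hat V(y)-V(x)|\le C\e$, and the Jacobian is bounded. Integrating along the segment from $x$ to $y$ gives \eqref{eq:normal}.

For the calibrated kernel we have $|y-x|\le\e_1^2$, so
\[
\big||y-z|^2-|x-z|^2\big|\le C|y-x|(\e_1^2+|x-z|^2).
\]
Hence $|Z_1(y,z)-Z_1(x,z)|\le C|y-x|K_{2q\e_1}(x,z)$. By \eqref{eq:quad}, the kernels $K_{2q\e_1}$ and $H$ have bounded integrals against $\omega$. The Lipschitz bound on $\chi$ and \eqref{eq:Theta} then give
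\[
\int|\kappa(y,\cdot)-\kappa(x,\cdot)|\,d\omega\le C|y-x|.
\]
Since $\|g\|_\infty\le C$ and $D(x)\asymp1$, this proves \eqref{eq:normal}.

Finally, let $y(t)$ be the orbit of $\hat V$ starting at $x_0\in\M$, and put $\xi(t)=y(t)-\Phi^t(x_0)$. While $|\xi|<\varrho_*$, we have $|y-\pi_\M y|\le|\xi|$ and $|\pi_\M y-\Phi^t(x_0)|\le2|\xi|$. By \eqref{eq:normal}, \eqref{eq:main}, and the Lipschitz continuity of $V$,
\[
|\dot\xi|\le|\hat V(y)-\hat V(\pi_\M y)|+\|\hat V-V\|_{C^0}+|V(\pi_\M y)-V(\Phi^t(x_0))|\le C(e_\infty+|\xi|).
\]
Gr\"onwall's inequality and continuity complete the proof.\hfill$\blacksquare$

\end{document}
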